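# A Speed Limit for the $(\mu/\mu_w,\lambda)$-ES with Convex Recombination on the Sphere under First-Order Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-normal noise factor $\exp(\sigma_\varepsilon\mathcal N/d)$ and its first-order approximation $1+\sigma_\varepsilon\mathcal N/d$ are known to give the $(\mu/\mu_w,\lambda)$-ES the same asymptotic convergence rate when the dimension $d$ grows and the population size $\lambda$ is fixed. This paper determines how far the agreement extends. On the sphere in dimension $d\ge4$, we study the best rate per iteration over all step-sizes and all non-negative, non-increasing weights of sum at most one. Under log-normal noise of any fixed strength, this rate grows like $\frac{2}{d+2}\ln\lambda$. Under first-order noise of any positive strength, it is bounded in $\lambda$. Up to an absolute additive constant, it equals $\frac2{d+2}\ln\min\{\lambda,1/p\}$, where $p$ is the probability of a negative noise factor. Its supremum over $\lambda$ has order $1/d+d/\sigma_\varepsilon^2$, and we find the leading term as $d\to\infty$ with $\sigma_\varepsilon=o(d)$. For fixed $\sigma_\varepsilon$ and $d,\lambda\to\infty$, the two best rates are asymptotically equal if and only if $\ln\lambda\le(1+o(1))\,d^2/(2\sigma_\varepsilon^2)$.

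**Keywords:** Evolution Strategy · Multiplicative Noise · Population Size · Lower Bounds.

## 1 Introduction

A common response to a noisy objective function is to give an evolution strategy (ES) a larger population. Recombination averages out ranking errors, and the additional evaluations can be run in parallel. How much speed can be gained in this way depends on the noise model. We consider the noisy sphere $\|x\|^2\eta$, with the log-normal (LN) and first-order (FO) factors

$$\eta^{\rm LN}=\exp\Big(\frac{\sigma_\varepsilon}{d}\xi\Big),\qquad \eta^{\rm FO}=1+\frac{\sigma_\varepsilon}{d}\xi,\qquad \xi\sim\mathcal N(0,1),\quad\sigma_\varepsilon>0. \tag{1}$$

The first-order model underlies the progress rate analyses of Arnold and Beyer [3,4]. It admits negative values, which can make the $(1+1)$-ES diverge [11]. Jungeilges, Chotard and Auger [12] compared the two models in two limits. As $\sigma_\varepsilon\to\infty$, the models rank the offspring differently. As $d\to\infty$ with $\lambda$ and $\sigma_\varepsilon$ fixed, and under a uniform integrability assumption, their normalized convergence rates have a common limit. That limit can be made arbitrarily fast by increasing $\lambda$. However, [12] also remarks that large populations widen the difference between the two rankings.

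Large populations are better understood without noise. Logarithmic limits on the speed-up of comparison-based algorithms are proved in [9], and a rate proportional to $\ln\lambda$ is observed numerically in [10]. The quality gain for populations that grow with the dimension is analyzed in [1]. Meunier et al. [14,15] study the average of the best of $\lambda$ uniform samples in fixed dimension. For smooth functions they obtain a squared error $O(\lambda^{-4/(d+2)})$ by balancing bias and variance [15]. One of our constructions uses the same balance.

This paper bounds the convergence rate under noise over all population sizes at once. Throughout, $d\ge4$, and the weights are non-negative, non-increasing and of sum at most one. We show that the first-order model imposes a finite speed limit, of order $1/d+d/\sigma_\varepsilon^2$, whereas the log-normal model imposes none. For fixed $\sigma_\varepsilon$ and growing $d$ and $\lambda$, the agreement found in [12] extends to the best rates up to $\ln\lambda\sim d^2/(2\sigma_\varepsilon^2)$, and no further. To our knowledge, neither the speed limit nor this threshold was known. The analysis in [12] allows arbitrary real weights. We also show that the speed limit disappears if their sum is unrestricted.

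Section 2 defines the algorithm and proves an inequality for the expected logarithm of a recombined point. Section 3 derives bounds for all population sizes, and Section 4 locates the threshold between the models. Section 5 computes the speed limit in high dimension.

## 2 The $(\mu/\mu_w,\lambda)$-ES with Convex Recombination on the Noisy Sphere

As in [12], the step-size is $\sigma$ times the distance to the optimum. By scale and rotation invariance, it suffices to study one iteration started at the unit vector $e_1$. The offspring are $Y_i=e_1+\sigma U_i$ for $i=1,\dots,\lambda$, with independent $U_i\sim\mathcal N(0,I_d)$. Their true values are $f_i=\|Y_i\|^2$. Their noisy values are $\tilde f_i=f_i\eta_i$, where the $\eta_i$ are i.i.d. and independent of the $U_i$. We drop the index for a generic offspring.

Let $\pi$ sort the noisy values increasingly. We take $1\le\mu<\lambda$ and weights satisfying

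$$w_1\ge\dots\ge w_\mu\ge0,\qquad w_0:=1-\sum_{i=1}^\mu w_i\ge0,$$

and set $w_i=0$ for $i>\mu$. This covers intermediate recombination, normalized positive logarithmic weights, and rescaled mutations with a learning rate below one. The new mean and its expected log-distance to the optimum are

$$M=w_0e_1+\sum_{i=1}^\mu w_iY_{\pi(i)},\qquad G=\mathbb E\ln\|M\|. \tag{2}$$

The successive means $X_t$ of the algorithm satisfy $\frac1t\ln\|X_t\|\to G$ almost surely [10,12], so $-G$ is the convergence rate. We study

$$R(\lambda)=\sup_{\sigma>0,\ \mu,\ w}(-G),\qquad R_\infty=\sup_{\lambda\ge2}R(\lambda), \tag{3}$$

with superscript LN, FO, or $0$ in the absence of noise. Zero weights show that $R(\lambda)\ge0$. The quantity $R_\infty$ also bounds the conditional expected log-progress of every iteration when the step-size, population size and weights are chosen from the past by an arbitrary rule.

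The letters $c,C$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function. We abbreviate

$$s=\frac{\sigma_\varepsilon}{d},\qquad b=\frac{d}{\sigma_\varepsilon^2},\qquad L=\frac1{2s^2}=\frac{bd}2,\qquad p=\mathbb P(\eta^{\rm FO}<0)=\Phi(-1/s).$$

Standard tail estimates give $\ln(1/p)\le C(1+L)$, and $\ln(1/p)\sim L$ as $s\to0$.

### 2.1 The Convergence Rate Given the Function Values

A von Mises–Fisher vector with parameter $y\in\mathbb R^d$ has density proportional to $e^{\langle y,\theta\rangle}$ on the unit sphere. With $\kappa=\|y\|$, its mean is $A(\kappa)y/\kappa$, where $A=I_{d/2}/I_{d/2-1}$ is a ratio of modified Bessel functions and $A'(0)=1/d$.

Its covariance matrix is the Jacobian of the mean. The eigenvalues are $A'(\kappa)>0$ in direction $y$ and $A(\kappa)/\kappa$ in the $d-1$ orthogonal directions. Taking the trace gives

$$A'+(d-1)A/\kappa=1-A^2. \tag{4}$$

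We need a bound in the spirit of Amos [2], and include a proof for completeness.

**Lemma 1.** *For all $\kappa>0$, the function $g=\kappa A'/A$ satisfies $0<g\le1-A^2$.*

*Proof.* Equation (4) reads $(d-1+g)A/\kappa=1-A^2$. Logarithmic differentiation gives

$$\kappa g'=(d-1+g)\Big(1-g-\frac{2gA^2}{1-A^2}\Big).$$

Let $h=g+A^2-1$, so that $h(0+)=0$. Wherever $h>0$, we have $1-g<A^2<gA^2/(1-A^2)$, and therefore $\kappa g'<-2gA^2=-\kappa(A^2)'$. Thus $h'<0$ wherever $h>0$, which forces $h\le0$. □

Given $f$, the direction $Y/\sqrt f$ is von Mises–Fisher with parameter $(\sqrt f/\sigma^2)e_1$. Hence $Y$ has conditional mean $m(f)e_1$ and conditional total variance $v(f)$, where

$$m(f)=\sqrt f\,A(\sqrt f/\sigma^2),\qquad v(f)=f-m(f)^2.$$

By Lemma 1,

$$\frac{\mathrm d\ln m}{\mathrm d\ln f}=\frac{1+g}2\in[0,1],\qquad \frac{\mathrm d\ln v}{\mathrm d\ln f}=1-\frac{gA^2}{1-A^2}\in[0,1]. \tag{5}$$

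Since $g\le1$, the ratio $A/\kappa$ decreases from $1/d$, and (4) gives $d\cdot A/\kappa\ge1-A^2\ge1-A$. Thus $\kappa/(d+\kappa)\le A\le\kappa/d$, that is,

$$\frac{f}{d\sigma^2+\sqrt f}\le m(f)\le\frac f{d\sigma^2}. \tag{6}$$

A speed limit is a lower bound on $\mathbb E\ln\|M\|$. Jensen's inequality does not provide one, because $\ln\|\cdot\|$ is not convex. The next proposition supplies the missing bound. For uniform directions it is a Khinchin-type inequality, a classical subject (see [13]). We need it for non-centered directions, and prove it by Eldan's stochastic localization [8], in the form described in [7].

**Proposition 1.** *Let $d\ge4$ and $\gamma=1-3/d$. Let $S=x+\sum_{i=1}^kc_i\Theta_i$, where $x\in\mathbb R^d$, $c_i\ge0$, and the $\Theta_i$ are independent von Mises–Fisher vectors. Then*

$$\mathbb E\ln\|S\|^2\ \ge\ \ln\big(\|\mathbb ES\|^2+\gamma\,\mathbb E\|S-\mathbb ES\|^2\big).$$

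*Proof.* It suffices to show that, for one vector $\Theta$, all $x$ and all $\delta>0$,

$$\mathbb E\ln(\delta+\|x+\Theta\|^2)\ge\ln\big(\delta+\|x+\mathbb E\Theta\|^2+\gamma(1-\|\mathbb E\Theta\|^2)\big). \tag{7}$$

Indeed, we can rescale (7) and apply it to one summand at a time, absorbing the variance terms already obtained into $\delta$. The initial $\delta$ is then sent to $0$.

Let $\Theta$ have parameter $y$. Observe the process $O_\tau=\tau\Theta+W'_\tau$, where $W'$ is an independent Brownian motion. Since $\|\Theta\|=1$, Bayes' formula shows that the law of $\Theta$ given the observations up to time $\tau$ is von Mises–Fisher with parameter $y+O_\tau$. Its mean $\alpha_\tau$ and covariance $\Sigma_\tau$ satisfy the filtering equation $\mathrm d\alpha_\tau=\Sigma_\tau\,\mathrm dW_\tau$ for a Brownian motion $W$ [7,8]. Moreover, $\alpha_\tau\to\Theta$ almost surely, because $O_\tau/\tau\to\Theta$.

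Put $Q_\tau=\delta+\|x+\alpha_\tau\|^2+\gamma(1-\|\alpha_\tau\|^2)$. By Itô's formula, the drift of $\ln Q$ is

$$\frac{(1-\gamma)\operatorname{tr}\Sigma^2}{Q}-\frac{2\|\Sigma(x+\alpha-\gamma\alpha)\|^2}{Q^2}.$$

Evaluate $A=\|\alpha\|$ and $\ell=A/\kappa$ at the current parameter. By Lemma 1, $\Sigma$ has operator norm $\ell$, and $\|\Sigma\alpha\|=A'A\le\ell A(1-A^2)$. The Cauchy–Schwarz inequality yields

$$\|\Sigma(x+\alpha-\gamma\alpha)\|^2\le\ell^2\big(\|x+\alpha\|+\gamma A(1-A^2)\big)^2\le\ell^2Q\big(1+\gamma A^2(1-A^2)\big)\le\ell^2Q\Big(1+\frac\gamma4\Big).$$

On the other hand, $(1-\gamma)\operatorname{tr}\Sigma^2\ge\frac3d(d-1)\ell^2=(2+\gamma)\ell^2$. The drift is therefore non-negative, and the bounded process $\ln Q_\tau$ is a submartingale. Comparing $\tau=0$ with $\tau\to\infty$ proves (7). □

Conditionally on all $f_i$ and $\eta_i$, the ranking is fixed and the directions of the offspring are independent. The conditional mean of $M$ is $Be_1$ and the conditional mean of $\|M\|^2$ is $H$, where

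$$B=w_0+\sum_{i=1}^\mu w_i\,m(f_{\pi(i)}),\qquad H=B^2+\sum_{i=1}^\mu w_i^2\,v(f_{\pi(i)})\ \ge\ \sum_{i=1}^\mu w_i^2f_{\pi(i)}. \tag{8}$$

Their logarithms are integrable by (6). Proposition 1 and Jensen's inequality now give, for every noise model,

$$G\ge\mathbb E\ln B,\qquad \tfrac12\mathbb E\ln H+\tfrac12\ln\gamma\ \le\ G\ \le\ \tfrac12\mathbb E\ln H. \tag{9}$$

## 3 Linear Convergence Bounds for All Population Sizes

### 3.1 An Explicit Speed Limit for the First-Order Model

A small noisy value can come from a good offspring or from a small noise factor. In the first-order model, the second explanation remains plausible however small the observed value is. This limits what selection can achieve.

**Theorem 1.** *Let $d\ge4$ and $3/d+d/(2\sigma_\varepsilon^2)<1$. Then*

$$R^{\rm FO}_\infty\le-\ln\Big(1-\frac3d-\frac{d}{2\sigma_\varepsilon^2}\Big).$$

*The same bound holds for the positive noise factor $\eta=|1+s\xi|$.*

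*Proof.* We use the Poisson representation of the non-central chi-square law. Write $f=\sigma^2NZ$, where $N=d+2K$, the variable $K$ is Poisson with mean $1/(2\sigma^2)$, and $Z\sim\chi^2_n/n$ given $N=n$. With $\kappa=\sqrt f/\sigma^2$, Bayes' formula gives

$$\mathbb P(K=k\mid f)\ \propto\ \frac{(\kappa^2/4)^k}{k!\,\Gamma(d/2+k)}.$$

The power series of the Bessel functions then shows that

$$\mathbb E[Z\mid f]=\frac f{2\sigma^2}\,\mathbb E\Big[\frac1{d/2+K}\,\Big|\,f\Big]=\frac{f}{\sigma^2\kappa}A(\kappa)=m(f).$$

Apply this representation independently to each offspring. The ranking is a function of $(f_j,\eta_j)_j$. Hence (9) and two applications of Jensen's inequality give

$$G\ge\sum_{i=1}^\mu w_i\,\mathbb E\ln m(f_{\pi(i)})\ge\sum_{i=1}^\mu w_i\,\mathbb E\ln Z_{\pi(i)}.$$

The ranking is also a function of $(N_j,Z_j\eta_j)_j$. Conditioning on these variables, we obtain

$$R_\infty\le\max\Big\{0,\ \sup_{n\ge d,\ t\ne0}D_n(t)\Big\},\qquad D_n(t):=\mathbb E[-\ln Z\mid N=n,\ Z\eta=t]. \tag{10}$$

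If $p_\eta$ is the density of $\eta$, the conditional density of $Z$ in (10) is proportional to

$$x^{n/2-2}e^{-nx/2}\,p_\eta(t/x),\qquad x>0. \tag{11}$$

In the first-order model, $yp_\eta'(y)/p_\eta(y)=y(1-y)/s^2\le L/2$ for all $y$. For $|1+s\xi|$, only $t>0$ occurs, and the density is a sum of two Gaussian terms that both satisfy this inequality.

In both cases, $x^{L/2}p_\eta(t/x)$ is non-decreasing in $x$. So the law (11) stochastically dominates the gamma law with shape $(n-2-L)/2$ and rate $n/2$. The shape exceeds $1/2$ by hypothesis. The digamma function satisfies $\psi(z)\ge\ln(z-\frac12)$ for $z>\frac12$, and therefore

$$D_n(t)\le\ln\frac n2-\psi\Big(\frac{n-2-L}2\Big)\le-\ln\Big(1-\frac{3+L}n\Big).$$

The right-hand side is largest at $n=d$. □

For $d=10$ and $\sigma_\varepsilon=8$, a pair of values considered in [12], the rate is thus below $0.48$ for every population size and every convex recombination. The second statement of the theorem shows that the limit persists when negative values are removed.

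### 3.2 The Best Rate as a Function of the Population Size

Theorem 1 needs sufficiently strong noise. The next result covers every noise strength and determines the dependence on $\lambda$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d\ge4$, $\sigma_\varepsilon>0$ and $\lambda\ge2$,*

$$\Big|R^{\rm FO}(\lambda)-\frac2{d+2}\ln\min\Big\{\lambda,\frac1p\Big\}\Big|\le C,$$

$$-C-\frac{2\sigma_\varepsilon^2}{d}\ \le\ R^{\rm LN}(\lambda)-\frac2{d+2}\ln\lambda\ \le\ C.$$

*In particular, $R^{\rm FO}_\infty<\infty$ and $R^{\rm LN}_\infty=\infty$.*

*Proof.* Put $a=d/2+1$, and let $F$ be the distribution function of $f$.

*Step 1: small-ball estimates.* The ball of radius $\sqrt x$ around $0$ has volume at most $(2\pi ex/d)^{d/2}$. The density of $Y$ is at most $(2\pi\sigma^2)^{-d/2}$. If $x\le1/4$, then on this ball it is at most $(2\pi\sigma^2)^{-d/2}e^{-1/(8\sigma^2)}\le(2d/(\pi e))^{d/2}$. Consequently, for all $x>0$,

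$$F(x)\le\min\Big\{\frac{ex}{d\sigma^2},\,4x\Big\}^{d/2}. \tag{12}$$

The variables $u_i=F(f_i)$ are i.i.d. uniform on $[0,1]$. By (12) and (6), $f_i\ge u_i^{2/d}/4$ and $m(f_i)\ge u_i^{2/d}/5$. With $z_i=u_{\pi(i)}^{2/d}$, equation (8) gives

$$25H\ge\max\Big\{T^2,\ \sum_{i=1}^\mu w_i^2z_i\Big\},\qquad T:=w_0+\sum_{i=1}^\mu w_iz_i. \tag{13}$$

Let $u_{(1)}\le\dots\le u_{(\lambda)}$ be the order statistics. By Daniels' theorem [5], $\Delta=\min_j\lambda u_{(j)}/j$ is uniform on $[0,1]$, so $\mathbb E\ln\Delta=-1$.

*Step 2: an upper bound on the rate in both models.* Let $r=\lambda^{1/a}$, so that $(r/\lambda)^{2/d}=1/r$. Consider the offspring whose true rank is at most $r$. If they receive total weight at most $1/2$, then $T\ge\Delta/(2r)$. Otherwise, Cauchy–Schwarz and $\sum_{j\le r}j^{-2/d}\le2r^{1-2/d}$ give

$$\frac14\le\Big(\sum_{i=1}^\mu w_i^2z_i\Big)\sum_{j\le r}\Big(\frac{\Delta j}\lambda\Big)^{-2/d}\le\frac{2r^2}{\Delta^2}\sum_{i=1}^\mu w_i^2z_i.$$

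In either case,

$$H\ge\Delta^2\lambda^{-2/a}/200. \tag{14}$$

Since $\gamma\ge1/4$, inequality (9) yields $R(\lambda)\le a^{-1}\ln\lambda+C$.

*Step 3: the cap at $1/p$ in the first-order model.* Let $\nu$ be the number of negative noise factors. Condition on all noise factors and suppose that $\nu\ge1$. List the offspring with negative factors by decreasing $|\eta|$. Their $u$-values $u'_1,\dots,u'_\nu$ are i.i.d. uniform. Put

$$\Delta'=\min_{k\le\nu}\frac1k\sum_{j\le k}u'_j,$$

and $\Delta'=1$ if $\nu=0$. For $x\le1/(2e)$ we have $\mathbb P(\Delta'\le x)\le\sum_{k\ge1}(kx)^k/k!\le2ex$. Hence $\mathbb E\ln\Delta'\ge-C$.

These offspring occupy the first $\nu$ noisy ranks, in decreasing order of $f|\eta|$. Fix $k\le\nu$. Suppose that offspring $i$ is among the first $k$ for $f|\eta|$ but not for $|\eta|$, and that the reverse holds for offspring $j$. Then $f_i|\eta_i|\ge f_j|\eta_j|$ and $|\eta_i|\le|\eta_j|$, so $f_i\ge f_j$. It follows that

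$$\sum_{i\le k}z_i\ge\sum_{i\le k}u_{\pi(i)}\ge\sum_{j\le k}u_j'\ge k\Delta'.$$

For every $k\le\lambda$, the average $\bar z_k=\frac1k\sum_{i\le k}z_i$ therefore satisfies

$$\bar z_k\ge\Delta'\min\{1,\nu/k\},\qquad\text{and also}\qquad \bar z_k\ge\frac1k\sum_{j\le k}\Big(\frac{\Delta j}\lambda\Big)^{2/d}\ge\frac\Delta2\Big(\frac k\lambda\Big)^{2/d}.$$

Let $\rho=(\nu/\lambda)^{1/a}$. Either $\nu/k\ge\rho$ or $k/\lambda>\rho^{d/2}$, so $\bar z_k\ge\Delta\Delta'\rho/2$ for all $k$. Now $T$ is a convex combination of $1$ and the $\bar z_k$, with coefficients $w_0$ and $k(w_k-w_{k+1})$. Thus $T\ge\Delta\Delta'\rho/2$. Using (13) if $\nu\ge1$ and (14) if $\nu=0$, we get

$$H\ge\frac{(\Delta\Delta')^2}{200}\Big(\frac{\nu+1}{2\lambda}\Big)^{2/a}.$$

As $\nu$ is binomial, $\mathbb E\ln(\nu+1)\ge-\ln\mathbb E\frac1{\nu+1}\ge\ln(\lambda p)$. By (9), $R^{\rm FO}(\lambda)\le a^{-1}\ln(1/p)+C$.

*Step 4: a matching strategy.* Let $\lambda_*=\min\{\lambda,1/p\}$ in the first-order model and $\lambda_*=\lambda$ in the log-normal model. Put $t=e^{10}\lambda_*^{-1/a}$. If $t>1$, the lower bounds follow from $R\ge0$. Otherwise choose

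$$\sigma^2=\frac1d,\qquad q=\frac12\Big(\frac t{e^2}\Big)^{d/2},\qquad\mu=\lceil\lambda q/4\rceil,\qquad w_1=\dots=w_\mu=\frac1\mu.$$

Then $\mathbb Ef=2$, $\ \lambda q\ge e^{8a}/t$, $\ 1/\mu\le t$ and $qt\ge(t/e^2)^a$. Keeping only the term $K=0$ of the Poisson representation gives

$$F(t)\ge e^{-d/2}\,\frac{(dt/2)^{d/2}e^{-dt/2}}{\Gamma(d/2+1)}\ge(t/e^2)^{d/2}.$$

Since $\mathbb P(\eta\le1)=1/2$, it follows that $\mathbb P(\tilde f\le t)\ge q$.

Let $\bar f$ be the average true value of the selected offspring. By (6) and (8), $H\le\bar f^2+\bar f/\mu\le(\bar f+1/\mu)^2$. Hence $G\le\ln(\mathbb E\bar f+t)$.

An offspring with $\tilde f>t$ can be selected only if fewer than $\mu$ of the others have a noisy value at most $t$. This event is independent of the offspring in question. By the Chernoff bound, its probability is at most

$$e^{-\lambda q/16}\le e^{-2a/t}\le(t/e^2)^a\le qt.$$

By exchangeability, for every $x_0>0$,

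$$\mathbb E\bar f\le x_0+\frac4q\Big(\mathbb E[f;\ f>x_0,\ \tilde f\le t]+2qt\Big).$$

Consequently, $G\le\ln(x_0+13t)$ whenever

$$\mathbb E[f;\ f>x_0,\ \tilde f\le t]\le(t/e^2)^a. \tag{15}$$

*Step 5: condition (15) in the log-normal model.* Markov's inequality gives $\mathbb P(\eta\le y)\le y^{2a}e^{2a^2s^2}$ for $y>0$. By (12), $F(x)\le(ex)^{a-1}$, and so

$$\mathbb E[f^{1-2a};f>x_0]\le(2a-1)\int_{x_0}^\infty x^{-2a}F(x)\,\mathrm dx\le(e/x_0)^a.$$

Thus (15) holds for $x_0=te^{3+2as^2}$. Since $2as^2\le2\sigma_\varepsilon^2/d$, the lower bound on $R^{\rm LN}$ follows.

*Step 6: condition (15) in the first-order model.* We first note that $\Phi(-\theta z)\le\Phi(-z)^{\theta^2}$ for $z>0$ and $0<\theta\le1$. Indeed, $-\ln\Phi(-z)=\ln2+\int_0^zh$, where $h$ is the normal hazard rate. The function $u/h(u)=\int_0^\infty e^{-x-x^2/(2u^2)}\mathrm dx$ is increasing, so $h(\theta u)\ge\theta h(u)$. Integrating gives the claim.

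Take $x_0=4t$, $x>x_0$ and $y=t/x<1/4$. Then $\mathbb P(\eta\le y)\le p^{(1-y)^2}\le p^{1-2y}$. Since $p\le(t/e^{10})^a$ and $y^{-2y}\le e$,

$$\mathbb P(\eta\le y)^{1/a}\le e^{-5}\,t\,(xy)^{-2y}\le e^{-4}\,t\max\{1,x^{-1/2}\}.$$

By (12), $f\ge u^{2/d}/e$ with $u$ uniform, and hence $\mathbb Ef^{1-a/2}\le e^{a/2}\,\mathbb Eu^{-1/2}=2e^{a/2}$. The left-hand side of (15) is therefore at most $(t/e^4)^a(2+2e^{a/2})\le(t/e^2)^a$. Thus $G\le\ln(17t)$, which proves the lower bound on $R^{\rm FO}$. □

In the first-order model, increasing the population beyond $1/p$ thus gains at most an absolute constant in rate, even if the step-size and all weights are tuned anew.

## 4 When the Models Part: Dimension and Population Size to Infinity

We return to the scaling of [12, Theorem 1], in which $\sigma_\varepsilon$ is fixed and $d\to\infty$, and allow the population to grow at any speed.

**Theorem 3.** *Fix $\sigma_\varepsilon>0$, and let $\lambda=\lambda_d\to\infty$ as $d\to\infty$. Then the best rates (3) satisfy*

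$$\frac{R^{\rm FO}(\lambda)}{R^{\rm LN}(\lambda)}=(1+o(1))\,\min\Big\{1,\ \frac{d^2}{2\sigma_\varepsilon^2\ln\lambda}\Big\}.$$

*Proof.* Passing to subsequences, we may assume that either $\ln\lambda/d\to\infty$ or $\ln\lambda=O(d)$. In the first case, $L/d\to\infty$ as well. Theorem 2 then gives $R^{\rm LN}\sim\frac2d\ln\lambda$ and $R^{\rm FO}\sim\frac2d\min\{\ln\lambda,L\}$, which is the claim.

Suppose now that $\ln\lambda=O(d)$. We show that both rates are equivalent to $R^0(\lambda)$. Let $H^0$ be the quantity (8) for the same offspring and weights, ranked without noise, and let $f_{(1)}\le\dots\le f_{(\lambda)}$ be the ordered true values.

On the event $\mathcal E=\{s\max_i|\xi_i|\le1/2\}$, both models satisfy $|\ln\eta_i|\le\delta:=2s\max_j|\xi_j|$ for all $i$. The $i$th smallest noisy value is then within a factor $e^\delta$ of both $f_{(i)}$ and $f_{\pi(i)}$. By (5), $|\ln H-\ln H^0|\le4\delta$ on $\mathcal E$.

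The complement of $\mathcal E$ has probability at most $2\lambda e^{-L/4}$. There, (5) gives $|\ln H-\ln H^0|\le2\ln(f_{(\lambda)}/f_{(1)})$, and this bound is independent of $\mathcal E$. In the Poisson representation, $N-2\ge\max\{d-2,2(K+1)\}$ and $\mathbb E\frac1{K+1}\le2\sigma^2$. Hence

$$\mathbb Ef\cdot\mathbb Ef^{-1}=(d+\sigma^{-2})\,\mathbb E\frac1{N-2}\le3.$$

As $f_{(\lambda)}/f_{(1)}\le\sum_{i\ne j}f_i/f_j$, we get $\mathbb E\ln(f_{(\lambda)}/f_{(1)})\le\ln(3\lambda^2)$. Combine these estimates with (9) and $\mathbb E\max_i|\xi_i|\le\sqrt{2\ln(2\lambda)}$. For both models, uniformly in $\sigma$, $\mu$ and $w$,

$$|G-G^0|\le4s\sqrt{2\ln(2\lambda)}+2\lambda e^{-L/4}\ln(3\lambda^2)+\frac3{2(d-3)}=O\Big(\frac{\sqrt{\ln\lambda}}d\Big). \tag{16}$$

It remains to show that $R^0(\lambda)$ is of larger order. Take $\mu=1$ and $w_1=1$. Let $\zeta$ be the smallest first coordinate among the $U_i$. Comparing the best offspring with the one that attains $\zeta$ gives

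$$2G^0\le\ln\mathbb Ef_{(1)}\le\ln\big(1+2\sigma\mathbb E\zeta+\sigma^2(d-1+\mathbb E\zeta^2)\big).$$

Optimizing over $\sigma$ and using $(\mathbb E\zeta)^2\sim\mathbb E\zeta^2\sim2\ln\lambda$, we obtain $R^0(\lambda)\ge(1-o(1))\ln\lambda/(d+2\ln\lambda)$. Since $\lambda\to\infty$ and $\ln\lambda=O(d)$, the error in (16) is $o(R^0(\lambda))$. □

## 5 Asymptotic Value of the Speed Limit

For $b,t>0$, define

$$J_{b,t}(x)=x-1-\ln x+b\,(1-t/x)^2,\qquad x>0,$$

$$\Psi(b)=\sup\{-\ln x:\ x\text{ is a global minimizer of }J_{b,t}\text{ for some }t>0\}.$$

The function $J_{b,t}$ is the large deviation cost of explaining a normalized noisy value $t$ by a normalized true value $x$. Thus $e^{-\Psi(b)}$ is the smallest true value that is ever the most likely explanation of an observation.

The matching strategies use large populations and large step-sizes. Their rate is controlled by the following lemma.

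**Lemma 2.** *Let $Z\sim\chi^2_d/d$ be independent of $\eta=\eta^{\rm FO}$, and let $\tilde F$ be the distribution function of $Z\eta$. For all $0<t_1<t_2$,*

$$1-\exp(-R_\infty^{\rm FO})\ \ge\ \frac2d\cdot\frac{\ln\tilde F(t_2)-\ln\tilde F(t_1)}{\ln t_2-\ln t_1}.$$

*Proof.* Fix $\sigma,t>0$ and put $q=\mathbb P(\tilde f\le d\sigma^2t)\in(0,1)$. Choose $\mu=\lceil q\lambda\rceil$ and equal weights $1/\mu$, and let $\lambda\to\infty$. The selected set and the set $\{i:\tilde f_i\le d\sigma^2t\}$ are nested, and their sizes differ by $O(\sqrt\lambda)$ in expectation. By Cauchy–Schwarz, the sums of the $Y_i$ over the two sets differ by $o(\lambda)$ in $L^1$. The law of large numbers gives

$$M\to\rho\,e_1\ \text{ in }L^1,\qquad\rho:=\mathbb E[m(f)\mid\tilde f\le d\sigma^2t]. \tag{17}$$

Since $G\le\ln\mathbb E\|M\|$, we have $\exp(-R^{\rm FO}_\infty)\le\rho$. By (6), $m(f)\le f/(d\sigma^2)=\|U+e_1/\sigma\|^2/d$. As $\sigma\to\infty$, the last expression tends to $Z=\|U\|^2/d$ almost surely and in $L^1$. Therefore

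$$\exp(-R^{\rm FO}_\infty)\le\mathbb E[Z\mid Z\eta\le t].$$

Comparing the densities of $Z/\theta$ and $Z$ gives $\tilde F(\theta t)=\mathbb E[\theta^{d/2}e^{-(\theta-1)dZ/2};\,Z\eta\le t]$. Differentiating at $\theta=1$, we find

$$1-\mathbb E[Z\mid Z\eta\le t]=\frac2d\cdot\frac{t\tilde F'(t)}{\tilde F(t)}. \tag{18}$$

The mean value theorem in the variable $\ln t$ completes the proof. □

**Theorem 4.** *Let $b=d/\sigma_\varepsilon^2$. For all $d\ge4$ and $\sigma_\varepsilon>0$,*

$$c\,(1/d+b)\le R_\infty^{\rm FO}\le C\,(1/d+b). \tag{19}$$

*If $d\to\infty$ and $\sigma_\varepsilon=o(d)$, the following hold.*

1. *If $b\to0$, then $R^{\rm FO}_\infty\sim b/2$.*
2. *If $b\to b_0\in(0,\infty)$, then $R^{\rm FO}_\infty\to\Psi(b_0)$. For $b_0\le3/2$, this limit equals $-\ln(1-b_0/2)$.*
3. *If $b\to\infty$, then $R^{\rm FO}_\infty\sim b$.*

*Proof.* *Properties of $\Psi$.* The function $J_{b,t}$ tends to infinity at $0$ and at $\infty$, so it has a minimizer. With $y=t/x$, its stationary points are characterized by

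$$1-x=2by(1-y). \tag{20}$$

They all satisfy $x\ge1-b/2$ and $t=y-2by^2(1-y)$. For $b\le3/2$, the last expression is strictly increasing in $y$, so the stationary point is unique. For $t=(1-b/2)/2$ it is $x=1-b/2$. Hence $\Psi(b)=-\ln(1-b/2)$ in this range.

Next, $\Psi$ is non-decreasing. Let $x_1$ minimize $J_{b,t}$. For $k\ge0$, it also minimizes $J_{b,t}(x)+k(1/x-1/x_1)^2$. Up to an additive constant, this function is $J_{b(k),t(k)}$, where

$$b(k)=\frac{(bt+k/x_1)^2}{bt^2+k},\qquad t(k)=\frac{bt^2+k}{bt+k/x_1}.$$

The function $b(k)$ is continuous, starts at $b$ and tends to infinity, so it takes every value above $b$. This proves monotonicity, and with it $\Psi>0$.

*Case 3.* This follows from Theorem 2, since $\frac2{d+2}\ln(1/p)\sim b\to\infty$.

*Case 1.* Here $L\to\infty$ and $L=o(d)$. Since $3/d=o(b)$, Theorem 1 gives the upper bound. For fixed $\epsilon>0$, the probability of $|Z-1|>\epsilon$ in Lemma 2 is exponentially small in $d$, and thus negligible at speed $L$. The Gaussian tail of $\eta$ then gives

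$$\ln\tilde F(t)=-L\big((1-t)^2+o(1)\big),\qquad 0<t<1.$$

Apply Lemma 2 with $t_1=1/2$, let $d\to\infty$, and then let $t_2\downarrow1/2$. This yields $R^{\rm FO}_\infty\ge(1-o(1))L/d=(1-o(1))\,b/2$.

*Case 2, lower bound.* The pair $(Z,\eta)$ satisfies a large deviation principle with speed $d/2$ and rate function $x-1-\ln x+b_0(1-y)^2$, by Cramér's theorem and the Gaussian tail [6]. The rate function is continuous and convex on $(0,\infty)\times\mathbb R$ and vanishes at $(1,1)$. For $t\in(0,1)$, its infimum over $\{xy\le t\}$ is therefore attained on $\{xy=t\}$. Hence

$$-\tfrac2d\ln\tilde F(t)\to I(t):=\min_xJ_{b_0,t}(x).$$

Let $x<1$ minimize $J_{b_0,t}$ for some $t>0$. By (20), $y<1$, and so $t=xy<1$. For $1<\theta<1/t$,

$$I(\theta t)\le J_{b_0,\theta t}(\theta x)=I(t)+(\theta-1)x-\ln\theta.$$

Lemma 2 with $t_1=t$ and $t_2=\theta t$ gives $\limsup\exp(-R^{\rm FO}_\infty)\le x(\theta-1)/\ln\theta$. Letting $\theta\downarrow1$ and optimizing over $x$ proves $\liminf R^{\rm FO}_\infty\ge\Psi(b_0)$.

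*Case 2, upper bound.* By (10), it suffices to show that $\limsup D_n(t)\le\Psi(b_0)$ along arbitrary sequences $n\ge d$ and $t\ne0$. We may pass to subsequences.

If $t<0$ or $t\ge1$, the factor $p_\eta(t/x)$ in (11) is non-decreasing on $(0,1]$. Conditioning on $Z\le1$ and using stochastic domination, we get

$$D_n(t)\le\mathbb E[-\ln Z'\mid Z'\le1],\qquad Z'\sim\chi^2_{n-2}/n,$$

and the right-hand side tends to $0$.

Otherwise, we may assume that $0<t<1$, $\ t\to t'\in[0,1]$ and $2L/n\to b'\in[0,b_0]$. The density (11) is proportional to $x^{-2}e^{-nJ(x)/2}$, where $J=J_{2L/n,\,t}$. The functions $J$ are bounded below by $x-1-\ln x$ and converge locally uniformly to $J_{b',t'}$. Let $x'$ be the smallest minimizer of this limit and $j'$ its minimum value.

Fix $x_1\in(0,x')$. For some $\epsilon>0$, eventually $J\ge j'+\epsilon$ on $(0,x_1]$. The normalizing integral is at least $e^{-n(j'+o(1))/2}$, whereas

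$$\int_0^{x_1}|\ln x|\,x^{-2}e^{-nJ(x)/2}\,\mathrm dx\le e^{-(n/2-2)(j'+\epsilon)}\int_0^\infty|\ln x|\,e^{2-2x}\,\mathrm dx.$$

So the interval $(0,x_1]$ contributes $o(1)$ to $D_n(t)$. Letting $x_1\uparrow x'$ gives $\limsup D_n(t)\le-\ln x'$. If $b'=0$ or $t'=0$, then $x'=1$. Otherwise $-\ln x'\le\Psi(b')\le\Psi(b_0)$.

*Proof of (19).* The upper bound follows from Theorem 1 if $b\le1/4$, and from Theorem 2 if $b>1/4$.

For the lower bound, suppose that $R^{\rm FO}_\infty/(1/d+b)\to0$ along a sequence of parameters. We may assume that $d$, $s$ and $b$ converge in $[0,\infty]$. Theorem 2 excludes $b\to\infty$. If $b$ is bounded and $s\to0$, then $d=1/(bs^2)\to\infty$, and Case 1 or 2 gives a contradiction.

In the remaining case, $s$ is bounded away from $0$, so $b=O(1/d)$. The variable $Z\eta/(1+s)$ converges in law to the product of a positive variable and an independent non-degenerate normal variable. Hence $\tilde F(2(1+s))/\tilde F(1+s)$ has a limit greater than $1$. Lemma 2 gives $\liminf d\cdot R^{\rm FO}_\infty>0$, again a contradiction. □

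The explicit bound of Theorem 1 is thus asymptotically exact when $\sqrt{2d/3}\le\sigma_\varepsilon=o(d)$. For fixed $\sigma_\varepsilon$, the speed limit is asymptotic to $d/\sigma_\varepsilon^2$.

**Remark.** The restriction on the sum of the weights cannot be dropped. By (18), the number $\rho$ in (17) is less than $1$ for any fixed $t>0$ and large $\sigma$. With the weights $w_i=1/((1-\rho)\mu)$, whose sum exceeds one, (17) gives $M\to0$ in $L^1$, and so $G\to-\infty$. This strategy extrapolates beyond the selected points by a factor tuned to the exact normalized step-size.

## 6 Conclusion

We compared the log-normal and first-order noise models over all population sizes, for convex recombination on the sphere in dimension $d\ge4$. Under log-normal noise, the best rate grows like $\frac2{d+2}\ln\lambda$. Under first-order noise, it saturates at a value of order $1/d+d/\sigma_\varepsilon^2$. At fixed noise strength and in high dimension, the first-order model predicts the best log-normal rate correctly to leading order up to $\ln\lambda\sim d^2/(2\sigma_\varepsilon^2)$, and underestimates it beyond. These results support the preference for the log-normal model expressed in [12].

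Two cases are not settled here. When $\sigma_\varepsilon$ is of order $d$ or larger, we determined the order $1/d$ of the speed limit but not its leading constant. Dimensions $d\le3$ are not covered, since the variance term of Proposition 1 is no longer positive there.
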